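# Learning Positive Bayesian Networks with Hidden Variables by Imperfect Posterior Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiang, Beddoes and Poole [1990] showed that a Bayesian network of diameter 1 can be learned without confirmed diagnoses if a perfect expert supplies posterior probabilities. With an imperfect expert their algorithm is in general biased. We show that the imperfection can be paid for in time instead.

We consider any known DAG on $n$ binary variables, any number of them hidden, with bounded in-degree and conditional probabilities bounded away from 0 and 1. Suppose the expert underrates no joint hypothesis by more than a factor $K$, outside an event of probability at most a small multiple of $\varepsilon^4$. We give an algorithm (ALIP) that returns a network on the same DAG whose symptom distribution is within $\varepsilon$ of the real one in total variation. Its running time is $n^{O(\log(K/\varepsilon))}\exp(O(\varepsilon^{-9}\log^4K))$. Neither identifiability nor tractable inference is assumed.

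For statistical query learners the factor $n^{\Omega(\log K)}$ is necessary. For fixed $\varepsilon$, the true ordering of the hypotheses suffices for learning in quasi-polynomial time, whereas the true top diagnosis leaves a statistical query complexity of $n^{\Omega(\sqrt n)}$.

## 1 Introduction

A Bayesian network consists of a directed acyclic graph (DAG) and a table of forward conditional probabilities (FCPs) at each node. In diagnostic applications the symptoms are recorded, but the diseases behind them are seldom confirmed. What can be obtained in their place is an expert's posterior probability (PP) distribution for each case.

Xiang *et al.* [1990] proposed the algorithm ALPP for this situation. It adds the expert's PPs to the counts from which the FCPs are computed, where the $\{0,1\}$ distribution learning of [Spiegelhalter *et al.* 89] adds a single diagnosis. They proved that ALPP recovers the real network when the expert is perfect. For an imperfect expert they proved only that the limit depends continuously on the expert's probabilities. They left open the form of the discrepancy and the combination of several experts.

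This raises a basic question. Can an expert who is substantially wrong still lead a system efficiently to a correct model?

The symptoms alone are not enough, because networks with hidden variables can encode noisy parities [Mossel and Roch 06] [Moitra *et al.* 21]. The known positive results need further conditions.

- Moment methods need a special structure or nondegenerate parameters [Halpern and Sontag 13] [Arora *et al.* 17].
- Iterating ALPP on the system's own PPs is the EM algorithm. Its general guarantees need a start inside a region of contraction [Balakrishnan *et al.* 17], and each iteration needs inference.
- Hidden Markov models can be learned from an exact oracle queried at histories of the learner's choice [Kakade *et al.* 23].
- The closest work is [Cheng *et al.* 18], which learns the networks considered here from corrupted data. There all variables are observed, only a small fraction of the cases is corrupted, and the error grows with that fraction.

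In this paper an Algorithm of Learning by Imperfect Posterior (ALIP) is presented. It applies to every known DAG of bounded in-degree on binary variables, of any diameter, with FCPs bounded away from 0 and 1. The expert judges only cases that actually occur, and may place all but a fraction $1/K$ of each PP distribution arbitrarily. For fixed $K$ and $\varepsilon$, ALIP finds in polynomial time a network on the given DAG that reproduces the real symptom distribution to within $\varepsilon$. To our knowledge no such guarantee was known for general DAGs with hidden variables.

Section 2 describes the model of the expert, section 3 gives ALIP, and section 4 proves its convergence. Section 5 gives the lower bound and compares different kinds of expert judgment.

## 2 Learning from Imperfect Posterior Distributions

Let $D$ be a DAG on $n\ge2$ binary variables, numbered in topological order, with in-degree at most $k$. A joint state is $x=(h,v)$. Here $h$ gives the values of the $N$ hypothesis (hidden) variables and $v$ those of the symptoms. All FCPs lie in $[\delta,1-\delta]$, where $0<\delta\le1/2$. As in [Xiang *et al.* 90], the real world $P$ is a network on $D$, and the system knows $D$.

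The expert is any conditional distribution $q(h|v)$, which need not come from a network. The system receives independent fresh cases $v\sim P$. For such a case it may draw hypotheses from $q(\cdot|v)$ and read the value $q(h|v)$ of a named hypothesis. These operations, real arithmetic and Gaussian draws have unit cost.

The expert is called *$(K,\eta)$-adequate* if the set
$$\mathcal G=\{(h,v):P(h|v)\le K\,q(h|v)\}$$
has $P(\mathcal G)\ge1-\eta$. A perfect expert is $(1,0)$-adequate.

What can be learned from such an expert? Suppose two networks have the same symptom distribution. The average of their posteriors is $(2,0)$-adequate for both, so no procedure can tell them apart. The appropriate goal is therefore a network on $D$ with the right symptom distribution. Its FCPs are then correct to the extent that this distribution determines them.

The idea of ALIP is to use the expert in two ways. While the system is far from the truth, cases completed by the expert's guesses serve as data of which a fraction about $1/K$ is genuine. Once the system is near the truth, the guesses serve only as proposals for importance sampling, and the symptoms decide the direction of each update.

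## 3 The Algorithm for Learning by Imperfect Posterior (ALIP)

We use the notation below. Positive constants $c,C,C_1,\dots$ and those in $O(\cdot)$ depend only on $k$ and $\delta$, and $\log$ has base 2.

- $a=(i,\pi)$ is a node $i$ with a configuration $\pi$ of its parents. There are $d\le2^kn$ such indices.
- $\theta\in\Theta=[\delta,1-\delta]^d$ is the system's vector of FCPs, $\theta_{(i,\pi)}=P_\theta(x_i=1|\pi)$. Expectation under $P_\theta$ is $\mathbf E_\theta$.
- $\theta^*$ is the real vector, so that $P=P_{\theta^*}$. We put $\Delta=\theta^*-\theta$.
- $\sigma_a(x)$ equals 1 if the parents of $i$ have configuration $\pi$, and 0 otherwise.
- $y_a=\sigma_a(x_i-\theta_a)$ is the residual, as in [Cheng *et al.* 18], and $z_a=y_a/(\theta_a(1-\theta_a))$.
- An *array of order $j$* has entries $A_{a_1\dots a_j}$ that vanish unless the nodes of $a_1,\dots,a_j$ strictly increase. It is also viewed as a matrix with rows indexed by $a_1$. The norm $|\cdot|$ is always Euclidean on the entries.
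- $w^{(j)}$ is the array with entries $w_{a_1}\cdots w_{a_j}$ on increasing tuples.
- $A[w]$ is the contraction $\sum_{a_1}A_{a_1a_2\dots a_j}w_{a_1}$, and $\circ$ is the entrywise product.
- $g$ is a fresh standard Gaussian vector of the required dimension.

Put
$$\beta=\delta^k,\quad s=\lceil\log K\rceil,\quad R=C_1s,\quad \varepsilon_1=\varepsilon^2/40,\quad \tau=c_1\varepsilon_1^2,\quad t=\lceil C_3(R+\log(1/\tau))\rceil .$$
The constant $c_1$ is sufficiently small, and $C_1,\dots,C_5$ are chosen sufficiently large in that order.

**Moves.** A *move* of length $\ell$ along $f\in\mathbb R^d$ replaces $\theta$ by the point of $\Theta$ nearest to $\theta+\ell f/|f|$. Nothing is done if $f=0$. The move is *good* if $\langle f,\Delta\rangle\ge\ell|f|>0$. Since $\Theta$ is convex, a good move decreases $|\Delta|^2$ by at least $\ell^2$.

**Completed cases.** A fresh case with one guess $h\sim q(\cdot|v)$ has distribution $Q(h,v)=P(v)q(h|v)$, and $Q\ge P/K$ on $\mathcal G$. For a feature vector $\varphi(x)$ and a threshold $\mu_0$, let $\lambda=\beta/(32K)$ and
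$$\Psi(X)=\lambda\operatorname{tr}X+\mathbf E_Q\big(1-\varphi^TX\varphi/\mu_0^2\big)_+,\qquad 0\preceq X\preceq I .$$
A *cover* for $(\varphi,\mu_0)$ is an $X$ whose value is within $\lambda$ of the minimum.

The function $\Psi$ is convex. In our uses $\mu_0\ge1$ and the entries of $\varphi$ lie in $[-1,1]$. Projected stochastic subgradient descent [Nemirovski *et al.* 09] therefore finds a cover with probability at least $1/2$, in time polynomial in $K$ and the dimension of $\varphi$.

The next two steps depend on a scale $\rho$. Put
$$\mu=\beta\rho/8,\qquad M=\mu/(2\sqrt s),\qquad b=\beta M/3000,\qquad B=\sqrt{128s/\beta}.$$

**Far step.** Compute a cover $X$ for $(y,\mu)$ and draw $x\sim Q$. Move by $\ell=\mu/3$ along $\sigma(x)\circ Xy(x)$.

**Middle step.** Compute a cover $X$ for $(y^{(s)},M^s)$. Draw an array $T\sim N(0,X)$, a state $x\sim Q$, and a uniform $j\in\{0,\dots,s-1\}$. Contract $T$ with $y(x)$ $j$ times, obtaining $A$. Move by $\ell=b/(8B)$ along $\sigma(x)\circ Ag$.

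**Records.** A *record* $o=(v,h_1,\dots,h_m)$ is a fresh case with $m=\lceil K/\tau^2\rceil$ independent guesses. Let
$$\hat P_\theta(o)=\frac1m\sum_{l=1}^m\frac{P_\theta(h_l,v)}{q(h_l|v)} .$$
For a function $p(x)$, let $\kappa_op$ be the average of the values $p(h_l,v)$ with weights proportional to the terms of this sum.

**Near step.** Let $F(x)$ list the multilinear monomials of degree at most $2t(k+1)$, and put $\tau'=n^{-C_4t}$.

1. Estimate $\Sigma=\mathbf E_\theta FF^T$ by its mean $\hat\Sigma$ over $n^{C_5t}$ simulated states. Draw $n^{C_5t}$ records, and write $\operatorname{avg}$ for the average over them.
2. Find weights $\omega_o>0$ that maximize $\sum_o\ln\omega_o$, to accuracy $c\tau^2$, subject to
$$\operatorname{avg}\ \omega_o\,\kappa_o(FF^T)\preceq\hat\Sigma+2\tau'I. \tag{1}$$
The ellipsoid method solves this convex program in time $n^{O(t)}$ [Grötschel *et al.* 88].
3. Put $\tilde\omega_o=\omega_o\mathbf 1\{\omega_o<1\}$ and $T_j=\operatorname{avg}\ \tilde\omega_o\,\kappa_oz^{(j)}$ for $1\le j\le t$.
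4. Choose $j\in\{1,\dots,t\}$ and then $l\in\{0,\dots,j-1\}$ uniformly. Contract $T_j$ with $l$ independent standard Gaussian vectors, obtaining $A$. Move by $\ell=\delta\varepsilon_1/512$ along $Ag$.

**A walk.** Start at any $\theta\in\Theta$ with $\rho=\sqrt d$. While $\rho^2\ge R$, perform one stage and halve $\rho$.

A stage uses far steps if $\rho^2\ge C_2K$ and middle steps otherwise. It has $\lceil\rho^2/\ell^2\rceil$ rounds. Each round takes a step with probability $1/2$ and otherwise rests.

After the last stage, take $\lceil R/\ell^2\rceil+1$ near steps. Every vector visited is a *candidate*.

**Selection.** Run independent walks, their number being fixed in section 4.5. For all pairs of candidates, use fresh records to estimate
$$\Gamma(\theta,\theta')=\mathbf E\,\frac{\hat P_\theta(o)-\hat P_{\theta'}(o)}{\hat P_\theta(o)+\hat P_{\theta'}(o)}$$
to within $\varepsilon_1$. Output the candidate $\hat\theta$ for which the largest estimate of $\Gamma(\cdot,\hat\theta)$ is smallest.

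Several ingredients are adapted from earlier work:

- trace penalties against a majority of outliers [Charikar *et al.* 17], and moments of logarithmic order for the same purpose [Diakonikolas *et al.* 18] [Kothari *et al.* 18];
- the importance weighted likelihood $\hat P_\theta$ [Burda *et al.* 16];
- proportional fairness, which is the objective of the near step [Kelly *et al.* 98];
- the rounding of tensors by Gaussian vectors [Barak *et al.* 15];
- bounded likelihood ratio tests for selection [Baraud *et al.* 17].

Positive semidefinite forms are also used to fit densities in [PSD 26].

## 4 Convergence of the algorithm

**Theorem 1** *For every $k$ and $\delta$ there are $C,\eta_0>0$ with the following property. Let $P$ be a network on a known DAG with $n$ binary variables, in-degree at most $k$ and FCPs in $[\delta,1-\delta]$. Let $K\ge2$ and $0<\varepsilon\le1/2$ be given, and let the expert be $(K,\eta)$-adequate with $\eta\le\eta_0\varepsilon^4$. With probability at least $9/10$, ALIP returns $\hat\theta\in\Theta$ such that*
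$$\tfrac12\sum_v|P_{\hat\theta}(v)-P(v)|\le\varepsilon .$$
*The running time and the number of cases are at most*
$$n^{C\log(K/\varepsilon)}\exp\big(C\varepsilon^{-9}\log^4K\big).$$

We choose $\eta_0$ so that $\eta\le\min(\tau,\beta/8)$. The proof shows that each kind of step is good with a probability bounded below independently of $n$.

### 4.1 Three lemmas

An array $A(x)$ is *predictable* if its row $a$ depends only on the variables preceding the node of $a$. Suppose $A$ is predictable and each $w_a$ depends only on the variables up to and including the node of $a$. Then $A[w]$ is predictable too.

**Lemma 1** *If $A$ is predictable, then $\mathbf E_\theta|A[y]|^2\le\frac14\mathbf E_\theta|A|^2$.*

Proof: Expand the square. Cross terms of two indices at the same node vanish, since $\sigma_a\sigma_{a'}=0$. Cross terms at different nodes have mean zero, by conditioning on the variables preceding the later node. The conditional mean of $y_a^2$ is at most $1/4$. □

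Let $\xi_a=\sigma_a(x_i-\theta_a^*)$, so that $y=\xi+\sigma\circ\Delta$. Lemma 1 applies equally to $\xi$ under $P$. Iterating the lemma and using $\theta_a(1-\theta_a)\ge\delta/2$ gives, for a fixed array $Y$ of order $j$,
$$\mathbf E_\theta\langle Y,z^{(j)}\rangle^2\le\delta^{-2j}|Y|^2. \tag{2}$$

**Lemma 2** *Let $\gamma>0$.*

*(a) Suppose $A\ne0$ and $|A[w]|\ge\gamma|A|$. Then $\langle Ag,w\rangle\ge\gamma|Ag|/8>0$ with probability at least $1/5$.*

*(b) Suppose $T\ne0$ has order $j$, $|u|=1$, and $|\langle T,u^{(j)}\rangle|\ge\gamma^j|T|$. Contract $T$ successively with independent standard Gaussian vectors. With probability at least $e^{-129j/\gamma^2}$, the array $A$ obtained after some number $l\in\{0,\dots,j-1\}$ of contractions is nonzero and satisfies $|A[u]|\ge\gamma|A|/8$.*

Proof: (a) The variable $\langle Ag,w\rangle$ is centered normal with standard deviation $|A[w]|$. It exceeds half of this with probability above $0.3$. By Markov's inequality, $|Ag|>4|A|$ has probability at most $1/16$.

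(b) The hypothesis forces $\gamma\le1$. Normalize $|T|=1$ and use induction on $j$. If $|T[u]|\ge\gamma/8$, take $l=0$. This always applies when $j=1$.

Otherwise write $g=\Lambda u+g'$ with $g'\perp u$. The event $8/\gamma\le\Lambda\le16/\gamma$ has probability at least $e^{-128/\gamma^2}$. Independently, with probability at least $1/2-1/16$, both $|T[g']|\le4$ and
$$\langle T[g'],u^{(j-1)}\rangle\,\langle T,u^{(j)}\rangle\ge0 .$$
On these events $|T[g]|\le6$ and $|\langle T[g],u^{(j-1)}\rangle|\ge8\gamma^{j-1}$. So $T[g]$ satisfies the hypothesis with $j-1$. □

**Lemma 3** *Let $E\subseteq\mathcal G$ have $P(E)\ge\beta/4$. Suppose some unit vector $u$ satisfies $\langle u,\varphi\rangle\ge\mu_0$ on $E$. Then every cover $X$ for $(\varphi,\mu_0)$ has $\operatorname{tr}X\le64K/\beta$, and the set*
$$E'=\{x\in E:\varphi^TX\varphi\ge\mu_0^2/2\}$$
*has $P(E')\ge\beta/8$.*

Proof: Since $\Psi(0)=1$, we have $\lambda\operatorname{tr}X\le2$. This is the first claim.

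Put $w=(I-X)u$ and $X'=X+ww^T/\langle u,w\rangle$, with $X'=X$ if $w=0$. The Cauchy–Schwarz inequality for the form $I-X$ gives $X'\preceq I$. Also $X'\succeq X$ and $\operatorname{tr}X'\le\operatorname{tr}X+1$. Finally $X'u=u$, so $X'\succeq uu^T$.

Thus the second term of $\Psi(X')$ receives no contribution from $E$, and
$$\Psi(X)-\lambda\le\Psi(X')\le\Psi(X)+\lambda-\tfrac12Q(E\setminus E').$$
Hence $P(E\setminus E')\le4K\lambda=\beta/8$. □

### 4.2 The far step

In this subsection and the next, assume $\rho^2\ge R$ and $\rho/2<|\Delta|\le\rho$. Put $u=\Delta/|\Delta|$. We take $C_1$ large enough that $\mu^2\ge\max(8s,2/\beta)$ and $b\ge1$. We have
$$\langle u,y\rangle=|\Delta|\sum_a\sigma_au_a^2+\langle u,\xi\rangle .$$

Every parent configuration has $P$-probability at least $\beta$. So the sum, which lies in $[0,1]$, has mean at least $\beta$, and it is at least $\beta/2$ with probability at least $\beta/2$. In that event the first term is at least $2\mu$. By Lemma 1, $P(|\langle u,\xi\rangle|>\mu)\le\beta/8$. Therefore
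$$E=\mathcal G\cap\{\langle u,y\rangle\ge\mu\}\quad\text{has}\quad P(E)\ge\beta/4. \tag{3}$$

**Lemma 4** *If also $\rho^2\ge C_2K$, the far step is good with probability at least $c/K$.*

Proof: Suppose a cover $X$ has been found, and apply Lemma 3 to (3). Lemma 1 gives $\mathbf E_P\,\xi^TX\xi\le16K/\beta$. For large $C_2$ it follows that $P(\xi^TX\xi>\mu^2/8)\le\beta/16$. So with $Q$-probability at least $\beta/(16K)$,
$$w^2:=y^TXy\ge\mu^2/2\qquad\text{and}\qquad\xi^TX\xi\le w^2/4 .$$
For $f=\sigma\circ Xy$ we then have $|f|\le w$ and
$$\langle f,\Delta\rangle=\langle Xy,y-\xi\rangle\ge w^2/2\ge\mu|f|/3 .\qquad\square$$

### 4.3 The middle step

**Lemma 5** *The middle step is good with probability at least $c/(sK)$.*

Proof:

(1) The signal. Fix $x\in E$ and put $w_i=\sum_\pi u_{(i,\pi)}y_{(i,\pi)}$. Then
$$S:=\sum_i w_i\ge\mu,\qquad\sum_i w_i^2\le1,\qquad|w_i|\le1/|\Delta|\le1/\mu .$$
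Let $e_j$ be the elementary symmetric polynomials of the $w_i$. We claim that $e_j\ge Se_{j-1}/(2j)>0$ for $1\le j\le s$.

Newton's identity reads
$$je_j=Se_{j-1}+\sum_{l=2}^j(-1)^{l-1}e_{j-l}\sum_iw_i^l .$$
By induction $e_{j-l}\le(2s/S)^{l-1}e_{j-1}$. Also $|\sum_iw_i^l|\le\mu^{2-l}$. Since $\mu^2\ge8s$, the sum over $l$ has absolute value at most $(4s/S)e_{j-1}\le Se_{j-1}/2$. This proves the claim.

It follows that $\langle u^{(s)},y^{(s)}\rangle=e_s\ge(\mu/2)^s/s!$. As $|u^{(s)}|^2\le1/s!$, the normalized array $u^{(s)}/|u^{(s)}|$ has inner product at least $M^s$ with $y^{(s)}$ on $E$. So Lemma 3 applies.

Suppose a cover has been found, and let $x\in E'$. With probability at least $1/2$ over $T$, both $|\langle T,y^{(s)}\rangle|\ge M^s/4$ and $|T|\le32\sqrt{K/\beta}$. For $A_0=T/|T|$ this gives
$$|\langle A_0,y^{(s)}\rangle|\ge\frac{M^s\sqrt\beta}{128\sqrt K}>Bb^s. \tag{4}$$
The last inequality holds because $128^{3/2}\sqrt{sK}/\beta\le1449\cdot2^s/\beta<(3000/\beta)^s$. Hence, for $x\sim P$ independent of $T$, the event that $x\in\mathcal G$ and (4) holds has probability at least $\beta/16$.

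(2) The noise. Define the truncation of an array at a given level as follows. List its rows in node order, keep the longest initial run whose total norm is at most the level, and set the other rows to zero. A scalar counts as one row. Truncation preserves predictability.

Put $A_{j+1}=A_j[y]$, $U_0=A_0$, and
$$U_{j+1}=U_j[\xi]+\big(U_j[\sigma\circ\Delta]\text{ truncated at }b^{j+1}\big).$$
Lemma 1 and induction give $(\mathbf E_P|U_j|^2)^{1/2}\le2b^j$. So $|U_j|\le Bb^j$ for all $j\le s$, except with probability $4s/B^2=\beta/32$.

Suppose these bounds and (4) hold. Then $U_s\ne A_s$, so some truncation changes its argument. At the first such $j$ we have $U_j=A_j$ and
$$|A_j[\sigma\circ\Delta]|>b^{j+1}\ge(b/B)|A_j| .$$
This happens, with $x\in\mathcal G$, with probability at least $\beta/32$ under $P$. Its probability under $Q$ is therefore at least $\beta/(32K)$.

The step chooses this $j$ with probability $1/s$. Lemma 2(a) with $w=\sigma\circ\Delta$ completes the proof, since $\langle\sigma\circ Ag,\Delta\rangle=\langle Ag,w\rangle$ and $|\sigma\circ Ag|\le|Ag|$. □

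### 4.4 The near step

For the analysis put $r_\theta(o)=\hat P_\theta(o)/P(v)$. Summing over the support of $q$ gives
$$\mathbf E[r_\theta\,\kappa_op]\le\mathbf E_\theta\,p\quad\text{for all }p\ge0,\qquad\qquad\mathbf E[r_\theta|v]\le P_\theta(v)/P(v). \tag{5}$$
Define $\operatorname{err}(\theta)=\mathbf E(1-r_\theta)_+$. By (5) and Jensen's inequality,
$$\tfrac12\sum_v|P_\theta(v)-P(v)|\le\operatorname{err}(\theta). \tag{6}$$

Split $r_{\theta^*}$ according to whether $(h_l,v)\in\mathcal G$. Given $v$, the part from $\mathcal G$ has mean $P(\mathcal G|v)$ and variance at most $K/m$. The other part has mean at most $1-P(\mathcal G|v)$. Thus
$$\mathbf E|r_{\theta^*}-1|\le\sqrt{K/m}+2\eta\le3\tau. \tag{7}$$

**Lemma 6** *If $|\Delta|^2\le R$ and $\operatorname{err}(\theta)>\varepsilon_1$, the near step is good with probability at least $\exp(-CtR/\varepsilon_1^2)$.*

Proof:

(1) Polynomial approximation. The likelihood ratio is
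$$L=P/P_\theta=\prod_i(1+\zeta_i),\qquad\zeta_i=\sum_\pi\Delta_{(i,\pi)}z_{(i,\pi)} .$$
Put $\psi_i=\sqrt{1+\zeta_i}-1$, and define
$$W=\sum_{j=0}^te_j(\zeta)=1+\sum_{j=1}^t\langle z^{(j)},\Delta^{(j)}\rangle,\qquad Z=\sum_{j=0}^te_j(\psi).$$

Let $\Delta_i=(\sum_\pi\Delta_{(i,\pi)}^2)^{1/2}$, a bounded quantity. We have $|\psi_i|\le|\zeta_i|\le C\Delta_i$. Under $P_\theta$, given the earlier variables, $\zeta_i$ has mean zero. Hence $\psi_i=(\zeta_i-\psi_i^2)/2$ has conditional mean $O(\Delta_i^2)$.

For complex $w$ with $|w|=2$, the conditional mean of $|1+w\psi_i|^4$ is therefore at most $1+C\Delta_i^2$. So $\prod_i(1+w\psi_i)$ has $L^4(P_\theta)$ norm at most $e^{CR}$. Cauchy's coefficient formula gives $\|e_j(\psi)\|_4\le2^{-j}e^{CR}$, and the same argument applies to $\zeta$.

Summing over $j>t$ and using $Z^2-L=(Z-\sqrt L)(Z+\sqrt L)$, we obtain for large $C_3$
$$\|W-L\|_2\le\tau,\qquad\|Z^2-L\|_2\le\tau. \tag{8}$$

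(2) Reference weights. Put $S_o=\kappa_oZ^2$ and $\omega'_o=r_\theta\mathbf 1\{r_\theta\le1/\tau\}$. Since $r_\theta\,\kappa_oL=r_{\theta^*}$, relations (5), (7) and (8) give
$$\mathbf E|\omega'S-1|\le\mathbf E_\theta|Z^2-L|+\mathbf E|r_{\theta^*}-1|+\Pr(r_\theta>1/\tau)\le5\tau .$$
Also $\mathbf E\,\omega'\kappa(FF^T)\preceq\Sigma$ by (5), and the entries of this random matrix lie in $[0,1/\tau]$. By the inequalities of Chebyshev and Markov, for large $C_5$ the following hold together with probability at least $1/2$:

- $|\hat\Sigma-\Sigma|\le\tau'$;
- $\omega'$ satisfies (1);
- $\operatorname{avg}|\omega'S-1|\le50\tau$;
- $\operatorname{avg}(1-\omega')_+\ge\operatorname{err}(\theta)-\tau$.

We assume these from now on.

(3) Consequences of feasibility. Let $p$ be one of $1$, $Z$, $W-Z^2$, or $\langle Y,z^{(j)}\rangle$ with $|Y|=1$ and $j\le t$. Each is a sum of $n^{O(t)}$ products of at most $2t$ bounded functions of at most $k+1$ variables. So $p$ is a linear combination of the entries of $F$, with coefficient norm $n^{O(t)}$. For large $C_4$, constraint (1) implies
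$$\operatorname{avg}\ \omega\,\kappa p^2\le\mathbf E_\theta\,p^2+\tau^2 .$$
With (2), (8) and the Cauchy–Schwarz inequality, this gives
$$\operatorname{avg}\ \omega S\le1+2\tau,\qquad\operatorname{avg}\ \omega|\kappa W-S|\le4\tau,\qquad|T_j|\le(2/\delta)^j. \tag{9}$$

(4) Consequences of optimality. Let $\omega^*$ be the exact maximizer. Its first-order condition says that $\operatorname{avg}(\omega''/\omega^*)\le1$ for every feasible $\omega''\ge0$. Taking $\omega''=\omega$ shows that
$$\sum_o\Big(\frac{\omega_o}{\omega^*_o}-1-\ln\frac{\omega_o}{\omega_o^*}\Big)\le c\tau^2 .$$
Every term is nonnegative, so $\omega_o\ge\omega_o^*/(1+\tau)$ when $c$ is small. Taking $\omega''=\omega'$ now gives $\operatorname{avg}(\omega'/\omega)\le1+\tau$.

Put $\alpha=\sqrt{\omega S}$ and $\alpha'=\sqrt{\omega'/\omega}$. Then $\operatorname{avg}|1-\alpha\alpha'|\le50\tau$, and hence $\operatorname{avg}(\alpha-\alpha')^2\le103\tau$. Write $1-\alpha^2=(1-\alpha\alpha')+\alpha(\alpha'-\alpha)$, and likewise for $\alpha'$. The Cauchy–Schwarz inequality yields
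$$\operatorname{avg}|1-\alpha^2|+\operatorname{avg}|1-\alpha'^2|=O(\sqrt\tau).$$

Since $\omega'=\omega\alpha'^2$, we have $(1-\omega')_+\le(1-\omega)_++|1-\alpha'^2|$. Using (9), we get for small $c_1$
$$\begin{aligned}\sum_{j=1}^t\langle T_j,\Delta^{(j)}\rangle&=\operatorname{avg}\ \tilde\omega(\kappa W-1)\ \ge\ \operatorname{avg}\ \mathbf 1\{\omega<1\}(\alpha^2-\omega)-4\tau\\&\ge\operatorname{avg}(1-\omega)_+-O(\sqrt\tau)\ \ge\ \operatorname{err}(\theta)-O(\sqrt\tau)\ \ge\ \varepsilon_1/2 .\end{aligned}$$

(5) The direction. Some $j\le t$ has $\langle T_j,\Delta^{(j)}\rangle\ge2^{-j}\varepsilon_1/2$. In particular $\Delta\neq0$. Put $u=\Delta/|\Delta|$ and $\gamma=\delta\varepsilon_1/(8|\Delta|)$. By (9), $\langle T_j,u^{(j)}\rangle\ge\gamma^j|T_j|>0$.

Apply Lemma 2(b) and then Lemma 2(a). With probability at least $e^{-129t/\gamma^2}/(5t^2)$, the direction $f=Ag$ satisfies
$$\langle f,\Delta\rangle\ge\gamma|\Delta||f|/64=\delta\varepsilon_1|f|/512>0 .$$
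Finally $1/\gamma^2=O(R/\varepsilon_1^2)$. □

### 4.5 Proof of Theorem 1

(1) One walk. Initially $|\Delta|\le\rho$. Call a round of a stage *successful* if it makes a good move when $|\Delta|>\rho/2$ and rests when $|\Delta|\le\rho/2$. A stage of successful rounds ends with $|\Delta|\le\rho/2$.

There are $O(\log n)$ far stages of $O(1)$ rounds each. By Lemma 4, all succeed with probability at least $n^{-O(s)}$.

In a middle stage $\ell=c\rho/s$, so there are $O(s)$ such stages of $O(s^2)$ rounds each. By Lemma 5, all succeed with conditional probability at least $\exp(-O(s^4))$. The near steps then begin with $|\Delta|^2\le R$.

There are $O(R/\varepsilon_1^2)$ near steps. They cannot all be good, since $|\Delta|^2$ would become negative. By Lemma 6, with conditional probability at least $\exp(-O(tR^2/\varepsilon_1^4))$ they are good until a candidate with $\operatorname{err}\le\varepsilon_1$ is reached.

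Thus a walk produces such a candidate with probability at least
$$p_0=n^{-Cs}\exp(-Cs^4/\varepsilon^9).$$
ALIP runs $\lceil3/p_0\rceil$ walks. With probability at least $0.95$, some candidate $\theta^\circ$ has $\operatorname{err}(\theta^\circ)\le\varepsilon_1$.

(2) Selection. Write $r=r_\theta$ and $r^\circ=r_{\theta^\circ}$. Since $\mathbf Er^\circ\le1$, we have $\mathbf E|r^\circ-1|\le2\varepsilon_1$. Moreover
$$\Big|\frac{r-r^\circ}{r+r^\circ}-\frac{r-1}{r+1}\Big|\le2|r^\circ-1|,\qquad\frac{r-1}{r+1}\le\frac{r-1}2-\frac{(1-r)_+^2}4 .$$
Taking expectations and using $\mathbf Er\le1$, we find for every $\theta$
$$\Gamma(\theta,\theta^\circ)\le4\varepsilon_1-\operatorname{err}(\theta)^2/4. \tag{10}$$

By Hoeffding's inequality, all estimates are accurate to $\varepsilon_1$ with probability $0.95$ once the number of records is $C\varepsilon_1^{-2}$ times the logarithm of the number of candidates. The choice of $\hat\theta$ and (10) then give $\Gamma(\theta^\circ,\hat\theta)\le6\varepsilon_1$.

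Since $\Gamma$ is antisymmetric, (10) also gives $\Gamma(\theta^\circ,\hat\theta)\ge\operatorname{err}(\hat\theta)^2/4-4\varepsilon_1$. So $\operatorname{err}(\hat\theta)^2\le40\varepsilon_1=\varepsilon^2$, and (6) gives the stated accuracy.

(3) Cost. Each step takes time $n^{O(t)}$, where $t=O(\log(K/\varepsilon))$. Selection is polynomial in the number of candidates and in $n$, $K$ and $1/\varepsilon$. The stated bound follows. □

## 5 Comparison of expert judgments

Theorem 1 covers several kinds of expert.

**Corollary** *Let the network be as in Theorem 1. For fixed $k$, $\delta$ and $\varepsilon$, the accuracy of Theorem 1 is attained in polynomial time in cases 1 to 3 below, and in time $\exp(O(\log^4n))$ in case 4.*

1. *The expert reasons with a network $\theta_e\in\Theta$ on $D$, and $|\theta_e-\theta^*|$ is at most a given constant.*
2. *The excess logarithmic loss $\mathbf E_P\ln(P(h|v)/q(h|v))$ is at most a given constant $\kappa_0$.*
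3. *There is a fixed number of experts, and on each case at least one of them, not identified, gives the true PPs.*
4. *The expert gives no numbers, but names on request the joint hypothesis of any given rank in the true posterior ordering.*

Proof: Put $\eta=\eta_0\varepsilon^4$.

(1) Write $P(h|v)/q(h|v)$ as the product of $P(x)/P_{\theta_e}(x)$ and $P_{\theta_e}(v)/P(v)$. Conditioning node by node shows that the first factor has $P$-mean at most $\exp(2|\theta_e-\theta^*|^2/\delta)$. The second has mean 1. By Markov's inequality we may take $K=4\eta^{-2}\exp(2|\theta_e-\theta^*|^2/\delta)$.

(2) The negative part of the log ratio has mean at most 1, so its positive part has mean at most $\kappa_0+1$. Take $K=\exp((\kappa_0+1)/\eta)$.

(3) The average of $K$ such experts is $(K,0)$-adequate.

(4) The hypothesis of rank $j$ has posterior at most $1/j$, a fact familiar from guessing [Arıkan 96]. Take $q$ proportional to $1/j$. Since $\sum_{j\le2^N}1/j\le N+1$, this expert is $(N+1,0)$-adequate. □

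The $\{0,1\}$ distribution learning, when run on an expert's judgments, uses only the top diagnosis. The next theorem shows that this can be far less useful than the ordering.

A *statistical query* learner [Kearns 98] sees the cases only by asking for expectations of $[-1,1]$-valued functions of a case and its annotations. Each answer may be wrong by a stated tolerance. The proof uses the Fourier method of [Blum *et al.* 94].

**Theorem 2** *Let $k=4$, $\delta=1/100$ and $\varepsilon=1/20$. There is $c>0$ such that, for all large $n$ and all integers $1\le J\le\sqrt n$, some DAG with $n$ variables, $6J+1$ of them hidden, has the following property. Every statistical query learner with the accuracy and success probability of Theorem 1 needs more than $n^{cJ}$ queries or a tolerance below $n^{-cJ}$. This holds even if each case comes with its true top diagnosis and with the PPs of a $(2^{6J+1},0)$-adequate expert.*

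Proof:

(1) The networks. Choose $4J$ triples of independent uniform indices from $\{1,\dots,J\}$. Call a nonempty set of these triples *even* if every index occurs in it an even number of times. The expected number of even sets of size $w$ is at most
$$(4eJ/w)^w(3w/J)^{3w/2}\le(57\sqrt{w/J})^w .$$
These bounds sum to less than 1 over $w\le c_0J$, where $c_0=1/30000$. Fix triples for which every even set has size above $c_0J$.

The hidden variables are a fair bit $G$ and its children $H_1,\dots,H_{6J}$. Each $H_i$ is fair if $G=1$, and equals 1 with probability $1/100$ if $G=0$.

To each triple attach a group of $m_0=\lfloor(n-6J-1)/(4J)\rfloor\ge\sqrt n/5$ symptoms. Their parents are $G$ and the $H_i$ of the triple. Any remaining symptoms are isolated.

In the null network all symptom FCPs are $1/2$, so the symptoms have the uniform distribution $U$. For each choice $\iota$ of one symptom per group, define $P_\iota$ by one change. When $G=1$, each chosen symptom equals the parity of its triple, flipped with probability $1/100$.

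(2) The annotations are constant. In all these networks the hypothesis $G=0$, $H=0$ has joint probability $\frac12(0.99)^{6J}U(v)$ with $v$. The other hypotheses with $G=0$ have less, and those with $G=1$ have at most $\frac122^{-2J}U(v)$. So the top diagnosis never varies. The uniform expert is $(2^{6J+1},0)$-adequate for all the networks.

(3) The distributions are far apart. Consider the event that the chosen symptoms are within Hamming distance $0.4J$ of one of the at most $2^J$ noiseless patterns. Given $G=1$, it has $P_\iota$-probability at least $0.9$, by Markov's inequality. The binary entropy of $0.1$ is below $0.47$, so its $U$-probability is at most $2^{J+1.88J-4J}\le1/2$. Hence the symptom distribution of $P_\iota$ is at distance at least $0.2>2\varepsilon$ from $U$.

(4) Queries do not separate them. In terms of the parity characters $\chi$,
$$P_\iota(v)/U(v)=1+\tfrac12\sum_{S\text{ even}}0.98^{|S|}\chi_{\iota(S)}(v),$$
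where $\iota(S)$ is the set of symptoms chosen in the groups of $S$. Let $\iota$ be uniform and $|f|\le1$. The Cauchy–Schwarz inequality and Parseval's identity give, for $c=c_0/12$ and large $n$,
$$\mathbf E_\iota\big(\mathbf E_{P_\iota}f-\mathbf E_Uf\big)^2\le16^Jm_0^{-c_0J}\le n^{-4cJ}.$$

Suppose a learner makes at most $n^{cJ}$ queries of tolerance at least $n^{-cJ}$. Answer each by its $U$-expectation. These answers are all valid for $P_\iota$, except with probability $n^{-cJ}\le0.1$. They are also valid for the null network, so the output is within $\varepsilon$ of $U$ with probability at least $0.9$. The learner therefore fails on some $P_\iota$ with probability at least $0.8$. □

## 6 Remarks

For binary networks with known structure, bounded in-degree and FCPs bounded away from 0 and 1, the results can be summarized as follows.

- An expert's error need not persist in the learned symptom distribution. An expert who is adequate with any constant factor $K$ supports learning to any fixed accuracy in polynomial time, provided the exceptional probability is at most $\eta_0\varepsilon^4$.

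- The exponent of $n$ in Theorem 1 has the same order $\log K$ as the lower bound of Theorem 2. That bound concerns statistical query learners only, and ALIP is not claimed to be one.

- Adequacy refers to the joint posterior. Small independent errors on many diseases can make $K$ large.

- Xiang *et al.* argued that keeping only the top diagnosis discards information, and that the posterior ordering is often what matters. Both points have a computational form. At fixed accuracy the ordering gives quasi-polynomial time, while the top diagnosis leaves a statistical query complexity of $n^{\Omega(\sqrt n)}$.

- ALIP establishes what is possible in principle. Its constants are large, it is not a one-pass updating rule like ALPP, and it has not been simulated. It remains open whether the exponential dependence on $1/\varepsilon$ is necessary, and whether the structure can be learned as well.
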